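\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dx}{\,\mathrm{d}\mathbf{x}}

\title{B3O-UCB: A Short Regret Proof by Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boltzmann Batch Bayesian Optimization (B3O) replaces maximization of the acquisition function by sampling. Bloor, Xu, Stojic and Picheny proved that, in the sequential setting, this adds only $O(\sqrt T)$ to the GP-UCB regret bound. Their proof estimates the normalizing constant of the Boltzmann density by a Laplace-type argument, and then obtains the temperature from an implicit inequality. We give a proof that needs neither step. It compares each query with its own image under a contraction of the domain. The points that lose this comparison by a margin form a set of small probability, because the image of that set has probability at most one. The proof consists of two displayed formulas and applies to every temperature schedule. For Lipschitz kernels, moving the centre of the contraction also removes the curvature assumption on the acquisition.
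\end{abstract}

\section{Introduction}

When an objective is an expensive simulation or experiment, Bayesian Optimization (BO) chooses each query by maximizing an acquisition function. One can instead sample the query from a Boltzmann density built on the acquisition \cite{garcia}, which makes it easy to generate many queries at once. Bloor et al.\ \cite{bloor} develop this idea into the B3O framework. Their main theorem says that, with the Upper Confidence Bound (UCB) acquisition and one query per round, sampling keeps the regret rate of GP-UCB \cite{srinivas}.

Their proof first shows that the sample nearly maximizes the acquisition. It writes a tail probability as a ratio of integrals, bounds the normalizing constant below by a truncated Gaussian integral, and rescales that integral. The resulting bound contains both the inverse temperature and its logarithm. The schedule is therefore defined through an implicit inequality, and its growth needs a further estimate.

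General results on sampling as optimization also go through the normalizing constant. Examples are the utility bound for the exponential mechanism \cite{mcsherry}, the folklore bounds on a ball recorded by Talwar \cite[Appendix B]{talwar}, and the log-partition estimate on a cube of Holzm\"uller and Bach \cite{holzmuller}. Kim et al.\ \cite{kim} bound the regret of GP-UCB in terms of the accumulated acquisition error, which for Boltzmann sampling would still have to be estimated.

We use only the ratio of the density at two points, in which the normalizing constant cancels (Table~\ref{tab:comparison}). The ingredients are classical. Bounding the probability of a set by mapping it onto a much more probable set is the idea of the Peierls argument \cite{peierls}. Shrinking a convex domain toward an optimum is the device of Blum and Kalai \cite{blum} and Hazan et al.\ \cite{hazan}, and it also underlies the rescaling in \cite{bloor}. The closest argument we know is \cite[Lemma 6.10]{privacy}, which contracts the domain halfway toward a maximizer to prove a variant of a tail bound of Bassily et al.\ \cite{bassily}. That lemma requires a concave score, and UCB acquisitions are generally not concave. Our contributions:
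\begin{enumerate}
\item \textbf{Proof:} We run the GP-UCB argument with the contracted query as the point of comparison. The sampling step becomes a single inequality that holds for every bounded measurable acquisition.
\item \textbf{Schedule:} We obtain the theorem of \cite{bloor}, under the hypotheses used there, with an explicit schedule that does not depend on the curvature of the acquisition (Theorem~\ref{thm:main}).
\item \textbf{Generality:} For Lipschitz kernels, the same proof works without the curvature assumption (Theorem~\ref{thm:holder}).
\end{enumerate}

\begin{table}[htbp]
\centering
\caption{Steps used to control a Boltzmann sample of a non-concave function.}
\label{tab:comparison}
\smallskip
\begin{tabular}{@{}lcccc@{}}
\toprule
Argument & Domain & \shortstack{Estimate of the\\normalizer} & \shortstack{Gaussian\\comparison} & \shortstack{Implicit\\temperature}\\
\midrule
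Laplace-type bound \cite{bloor} & convex body & yes & yes & yes\\
Sampling as optimization \cite{talwar,holzmuller} & ball, cube & yes & no & no\\
\textbf{Contraction (this paper)} & convex body & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

Let $f$ be an unknown function on a compact set $\X\subset\mathbb{R}^d$, with maximizer $\x^*$. In round $t=1,2,\dots$ the algorithm chooses one point $\x_t$ and observes $y_t=f(\x_t)+\epsilon_t$. This is the sequential setting $B=1$ of \cite{bloor}. We seek a high-probability bound on
\[
R_T=\sum_{t=1}^T\bigl(f(\x^*)-f(\x_t)\bigr).
\]

\begin{assumption}\label{ass:rkhs}
The function $f$ has norm at most $M_{\mathcal H}$ in the reproducing kernel Hilbert space of a kernel $k\le 1$. Given the past and $\x_t$, the noise $\epsilon_t$ is centred and $\sigma$-sub-Gaussian.
\end{assumption}

As in \cite{bloor}, it is understood that the maxima below are attained and that the functions and maximizers are measurable. This can always be arranged when $k$ is continuous.

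\section{Bayesian Optimization Background}

We use two standard facts, \eqref{eq:confidence} and \eqref{eq:widths}. They are the same two that \cite{bloor} takes from the analysis of GP-UCB. Both hold for any rule for choosing the queries.

\subsection{Probabilistic Models}

Fix a regularization parameter $\sigma_n^2>0$. Let $\mathcal D_t$ be the data from rounds $1,\dots,t-1$, with Gram matrix $\mathbf K_t$, observation vector $\mathbf y_t$, and $\mathbf k_t(\x)=(k(\x_s,\x))_{s<t}$. The Gaussian process (GP) posterior has mean and variance
\[
\mu_t(\x)=\mathbf k_t(\x)^\top(\mathbf K_t+\sigma_n^2\mathbf I)^{-1}\mathbf y_t,
\qquad
\sigma_t^2(\x)=k(\x,\x)-\mathbf k_t(\x)^\top(\mathbf K_t+\sigma_n^2\mathbf I)^{-1}\mathbf k_t(\x).
\]
The maximum information gain $\gamma_T$ is the supremum of $\frac12\log\det(\mathbf I+\sigma_n^{-2}\mathbf K)$ over Gram matrices $\mathbf K$ of $T$ points of $\X$, with $\gamma_0=0$. We write $C_1=8/\log(1+\sigma_n^{-2})$.

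\subsection{Acquisition Functions}

The UCB acquisition is $\alpha_t=\mu_t+\beta_t^{1/2}\sigma_t$, and $\x_t^*$ denotes a maximizer of $\alpha_t$.

\paragraph{Confidence event.}
Fix $\delta\in(0,1/2)$. Throughout, $(\beta_t)$ is any positive nondecreasing sequence such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:confidence}
|f(\x)-\mu_t(\x)|\le\beta_t^{1/2}\sigma_t(\x)\qquad\text{for all }t\ge1\text{ and }\x\in\X.
\end{equation}
Under Assumption~\ref{ass:rkhs} with $k$ continuous, the streaming kernel least-squares theorem of Durand et al.\ \cite[Section 2]{durand} shows that one such sequence is
$\beta_t^{1/2}=M_{\mathcal H}+(\sigma/\sigma_n)\sqrt{2\gamma_{t-1}+2\log(1/\delta)}$.

\paragraph{Sum of the widths.}
Every sequence of queries satisfies \cite[Lemmas 5.3 and 5.4]{srinivas}
\begin{equation}\label{eq:widths}
\sum_{t=1}^T2\beta_t^{1/2}\sigma_t(\x_t)\le\sqrt{C_1T\beta_T\gamma_T}.
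\end{equation}
Indeed, expanding the determinant by Schur complements gives $\sum_{t\le T}\log(1+\sigma_n^{-2}\sigma_t^2(\x_t))\le2\gamma_T$. Since $\sigma_t^2\le1$, concavity of the logarithm gives $\sum_{t\le T}\sigma_t^2(\x_t)\le C_1\gamma_T/4$, and Cauchy--Schwarz gives \eqref{eq:widths}.

\section{Boltzmann Distribution}

\paragraph{Sampling rule.}
Given $\mathcal D_t$, B3O-UCB draws $\x_t$ from the density $p_t\propto\exp(\lambda_t\alpha_t)$ on $\X$. The inverse temperature $\lambda_t>0$ may depend on $\mathcal D_t$. We need only that $p_t$ integrates to one and that
\begin{equation}\label{eq:ratio}
p_t(\x')=e^{\lambda_t(\alpha_t(\x')-\alpha_t(\x))}\,p_t(\x)\qquad\text{for }\x,\x'\in\X.
\end{equation}

\paragraph{Contraction.}
We compare each point $\x$ with
\begin{equation}\label{eq:contraction}
h_t(\x)=\x_t^*+\frac{\x-\x_t^*}{t}.
\end{equation}
The map $h_t$ divides distances to $\x_t^*$ by $t$ and volumes by $t^d$. If $\X$ is convex, it sends $\X$ into itself. It appears only in the analysis.

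\section{Regret Analysis}

We assume exact sampling and the following two conditions.

\begin{assumption}\label{ass:convex}
The set $\X$ is convex and compact, with positive volume and diameter $D$.
\end{assumption}

\begin{assumption}\label{ass:quadratic}
There is a constant $L$ such that in each round, for some positive-semidefinite matrix $A_t$ with operator norm $\|A_t\|\le L$,
\[
\alpha_t(\x_t^*)-\alpha_t(\x)\le\tfrac12(\x-\x_t^*)^\top A_t(\x-\x_t^*)\qquad\text{for all }\x\in\X.
\]
\end{assumption}

These are the hypotheses used in \cite{bloor}. There, the uniformity in $t$ is imposed during the proof, in a form equivalent to $\|A_t\|\le L$ (Appendix~\ref{app:assumptions}).

\paragraph{Proof outline.}
Consider the points whose acquisition value $h_t$ raises by more than $\eta$. Contracting this set divides its volume by $t^d$ and multiplies the density by at least $e^{\lambda_t\eta}$. The image has probability at most one, so the set has probability at most $t^de^{-\lambda_t\eta}$. Thus $\x_t$ is very likely almost as good as $h_t(\x_t)$. That point lies within $D/t$ of $\x_t^*$, so it can stand in for $\x_t^*$ in the GP-UCB argument. The full proof is in Appendix~\ref{app:main}.

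\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:rkhs}--\ref{ass:quadratic} hold. For any schedule $(\lambda_t)$, put $\eta_t=\lambda_t^{-1}\log(2t^{d+2}/\delta)$. With probability at least $1-2\delta$, B3O-UCB satisfies, for all $T\ge1$,
\begin{equation}\label{eq:main}
R_T\le\sum_{t=1}^T\eta_t+LD^2+\sqrt{C_1T\beta_T\gamma_T}.
\end{equation}
In particular, the schedule $\lambda_t=\sqrt t\,\log(2t^{d+2}/\delta)=O(\sqrt t\log t)$ gives
\[
R_T\le2\sqrt T+LD^2+\sqrt{C_1T\beta_T\gamma_T}=O\Bigl(\sqrt T+\sqrt{C_1T\beta_T\gamma_T}\Bigr).
\]
\end{theorem}

The last statement is Theorem~1 of \cite{bloor}. By \eqref{eq:main}, the same rate holds whenever $\lambda_t\ge\lambda_0\sqrt t\log(t+1)$ for some $\lambda_0>0$. This includes the schedule constructed in \cite{bloor}.

Assumption~\ref{ass:quadratic} can fail even for the squared-exponential kernel (Appendix~\ref{app:assumptions}). However, the probability estimate never uses that the centre of $h_t$ maximizes $\alpha_t$. Contracting toward $\x^*$ instead puts the regularity requirement on the fixed function $f$.

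\begin{theorem}\label{thm:holder}
Let Assumptions~\ref{ass:rkhs} and \ref{ass:convex} hold, and suppose that $f(\x^*)-f(\x)\le G\|\x-\x^*\|^{1/2}$ on $\X$. Then the conclusions of Theorem~\ref{thm:main} hold with $2G\sqrt{DT}$ in place of $LD^2$. If $k$ is $\ell$-Lipschitz in each argument, the condition on $f$ holds with $G=M_{\mathcal H}\sqrt{2\ell}$.
\end{theorem}

This covers the squared-exponential kernel and the Mat\'ern-5/2 kernel used in the experiments of \cite{bloor}.

\section{Conclusion and Future Work}

The regret bound for B3O-UCB follows from the GP-UCB argument and one comparison between a set and its contracted image. Regularity enters only after the probability estimate, so it can be placed on either the acquisition or the objective. Like the original theorem, our results concern one query per round, an exact posterior and exact sampling. Batches and approximate samplers are not treated here.

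\appendix

\section{Detailed Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Condition on $\mathcal D_t$, which fixes $\alpha_t$, $\lambda_t$ and $h_t$. By convexity, $h_t(\X)\subseteq\X$. Let $S_t=\{\x\in\X:\alpha_t(h_t(\x))>\alpha_t(\x)+\eta_t\}$. By \eqref{eq:ratio},
\begin{equation}\label{eq:key}
1\ \ge\ \int_{h_t(S_t)}p_t(\x)\dx
\ =\ t^{-d}\int_{S_t}p_t(h_t(\x))\dx
\ \ge\ t^{-d}e^{\lambda_t\eta_t}\,\mathbb P[\x_t\in S_t\mid\mathcal D_t].
\end{equation}
Since $e^{\lambda_t\eta_t}=2t^{d+2}/\delta$, we get $\mathbb P[\x_t\in S_t]\le\delta/(2t^2)$, and these bounds sum to less than $\delta$. So, with probability at least $1-2\delta$, the event \eqref{eq:confidence} holds and $\x_t\notin S_t$ for every $t$. In that case $f(\x^*)\le\alpha_t(\x^*)\le\alpha_t(\x_t^*)$, and therefore
\begin{equation}\label{eq:chain}
f(\x^*)-\frac{LD^2}{2t^2}
\ \le\ \alpha_t(h_t(\x_t))
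\ \le\ \alpha_t(\x_t)+\eta_t
\ \le\ f(\x_t)+2\beta_t^{1/2}\sigma_t(\x_t)+\eta_t.
\end{equation}
The first inequality uses Assumption~\ref{ass:quadratic} and $\|h_t(\x_t)-\x_t^*\|\le D/t$. The second says that $\x_t\notin S_t$, and the third is \eqref{eq:confidence}. Summing over $t\le T$ and applying \eqref{eq:widths} gives \eqref{eq:main}. For the stated schedule, $\sum_{t\le T}\eta_t=\sum_{t\le T}t^{-1/2}\le2\sqrt T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:holder}}

\begin{proof}
Replace $\x_t^*$ by $\x^*$ in \eqref{eq:contraction}. Inequality \eqref{eq:key} is unchanged. By the condition on $f$ and \eqref{eq:confidence}, the first inequality of \eqref{eq:chain} can be replaced by
\[
f(\x^*)-G\sqrt{D/t}\le f(h_t(\x_t))\le\alpha_t(h_t(\x_t)).
\]
Now sum as before, using $\sum_{t\le T}G\sqrt{D/t}\le2G\sqrt{DT}$. For the last claim, the reproducing property gives
\[
|f(\x)-f(\x')|^2\le M_{\mathcal H}^2\bigl(k(\x,\x)-2k(\x,\x')+k(\x',\x')\bigr)\le2\ell M_{\mathcal H}^2\|\x-\x'\|.\qedhere
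\]
\end{proof}

\section{Comparison with the Original Statement}\label{app:assumptions}

This appendix relates our hypotheses and constants to those of \cite{bloor}. The proofs above do not use it.

\paragraph{Uniformity in $t$.}
Bloor et al.\ normalize $\X$ to have volume one. To conclude that their schedule is $O(\sqrt t\log t)$, they require
\[
V_t=\int_{\X}\exp\Bigl(-\tfrac12(\x-\x_t^*)^\top A_t(\x-\x_t^*)\Bigr)\dx\ \ge\ v
\]
for some constant $v>0$, and they note that bounded eigenvalues suffice. The two conditions are in fact equivalent. If $\|A_t\|\le L$, then $V_t\ge e^{-LD^2/2}$. Conversely, suppose $A_t\neq0$. In an eigenbasis of $A_t$, the set $\X$ lies in a cube of side $D$. Keeping only the largest eigenvalue gives $V_t\le D^{d-1}\sqrt{2\pi/\|A_t\|}$. Hence $V_t\ge v$ implies $\|A_t\|\le2\pi D^{2d-2}/v^2$.

\paragraph{The additive constant.}
The proof in \cite{bloor} lets $\lambda_t$ depend on $A_t$ and reaches the additive term $1+2\sqrt T$. With the same freedom, our proof gives the same term. Put $c_t=\max(1,D\|A_t\|^{1/2})$, divide by $c_tt$ instead of $t$ in \eqref{eq:contraction}, and take $\eta_t=t^{-1/2}$ and $\lambda_t=\sqrt t\log(2c_t^dt^{d+2}/\delta)$. Then \eqref{eq:key}, with $(c_tt)^{-d}$ in place of $t^{-d}$, again bounds the failure probability by $\delta/(2t^2)$. The loss $LD^2/(2t^2)$ in \eqref{eq:chain} becomes $1/(2t^2)$, so
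\[
R_T\le1+2\sqrt T+\sqrt{C_1T\beta_T\gamma_T}.
\]
This version needs no uniform bound on $A_t$. Its schedule is $O(\sqrt t\log t)$ as long as $\|A_t\|$ grows at most polynomially.

\paragraph{Failure of Assumption~\ref{ass:quadratic}.}
Take $\X=[0,1]$ and $k(x,x')=e^{-(x-x')^2}$, and suppose that $y_1\le0$. With $\kappa=k(x,x_1)$,
\[
\alpha_2(x)=\frac{\kappa y_1}{1+\sigma_n^2}+\beta_2^{1/2}\sqrt{1-\frac{\kappa^2}{1+\sigma_n^2}}.
\]
The derivative of this expression in $\kappa$ is strictly negative. So $\alpha_2$ is maximized at an endpoint farthest from $x_1$, and its slope there is nonzero. No finite $A_2$ satisfies the quadratic bound, while Theorem~\ref{thm:holder} still applies.

\end{document}
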